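# Support Vector Machines on a Fixed Fraction of Nearest Neighbors: A Critical Dimension for Matérn Kernels and a General Localization Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVM-KNN classifier predicts at a testing point by fitting a support vector machine (SVM) to the $k$ nearest of the $n$ training points. Under suitable conditions, universal consistency is known for $k/n\to0$ and for $k=n$. This article treats the range in between, for the hinge loss and related losses, under the usual conditions $\lambda_n\to0$ and $n\lambda_n^2\to\infty$ on the regularization.

For every continuously differentiable radial kernel with a spectral density, there is a noise-free problem in $\mathbb R^5$ on which discarding the most distant 1% of the data raises the asymptotic error from 0 to at least 98%. For Matérn kernels of smoothness greater than 1, the onset of failure is determined exactly. Consider noise-free problems with margin exponent $\beta$ on manifolds of dimension at most $q$ in $\mathbb R^d$, $d\ge q+2$. Consistency holds for all of them if and only if $q\le2$ or $q<2+2\beta$.

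Finally, for bounded input spaces and Lipschitz losses, a general localization scheme is given. With $k/n\to0$, it makes every algorithm universally consistent whose leave-one-out loss competes with that of the constants. It also repairs SVM-KNN in the range above.

**Keywords:** localization, SVM, k-nearest neighbors, universal consistency, intrinsic dimension, margin exponent

## 1. Introduction

A learning algorithm can be localized by showing it only the training points near the testing point and evaluating the resulting predictor there (Bottou and Vapnik, 1992). If the algorithm is an SVM and it is shown the $k_n$ nearest neighbors, the method is called SVM-KNN (Zhang et al., 2006; Blanzieri and Melgani, 2008). The number $k_n$ connects two classical methods: small values give a refinement of the nearest neighbor rule, and $k_n=n$ gives the ordinary SVM.

Both ends of this range are known to work. Hable (2013) proves universal consistency for $k_n/n\to0$ under suitable conditions on $k_n$ and the regularization. He also notes that the consistency of the ordinary SVM carries over if $k_n/n\to1$ sufficiently fast. One would expect the range in between to be harmless. A fixed fraction of the data is then available, the neighborhood does not shrink, and a universal kernel can learn the whole of it. The work of Zakai and Ritov (2009) supports this expectation: every consistent method is localizable, provided that its prediction is smoothed around the testing point.

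The expectation is false for SVM-KNN, which does no smoothing. For the hinge loss, the logistic loss, and the usual regularization, Theorem 1 gives a counterexample in dimension $d\ge5$ for *every* continuously differentiable radial kernel with a spectral density. The distribution has no label noise and consists of two spheres, a line segment, and one atom. It does not depend on the regularization sequence, and the failure occurs for all large $n$. The result includes compactly supported kernels. It also includes Matérn kernels, the standard example in kriging of nearby data screening out distant data (Stein, 2011).

The second result locates the failure. For Matérn kernels of smoothness greater than 1, and noise-free problems of intrinsic dimension $q$ and margin exponent $\beta$, Theorem 2 proves consistency if $q\le2$ or $q<2+2\beta$. If $d\ge q+2$, the counterexample covers every other pair $(q,\beta)$, including the critical ones. For example, a bounded density near a regular decision boundary gives $\beta=1$, and failure then begins at intrinsic dimension four.

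The cause is that the SVM may put its few errors exactly at the center of the neighborhood. This suggests an answer to the question with which Hable (2013) closes, namely whether some general localization scheme guarantees universal consistency under a condition on the learning algorithm. Theorem 4 gives such a scheme for bounded input spaces and Lipschitz losses. It still trains on $k_n$ nearest neighbors, but it chooses their center by a covering rule. Training around a nearby center was proposed by Segata and Blanzieri (2010) in order to save computation. Here, a version of that idea restores a consistency property which the exact method lacks.

Other work on localized SVMs mainly concerns regions that do not move with the testing point (Meister and Steinwart, 2016; Dumpert and Christmann, 2018). Closest to Theorem 4 is Köhler (2023), who treats SVMs on regions of bounded overlap chosen independently of the training data. For moving neighborhoods, Basu et al. (2022) bound the risk of local empirical risk minimization under Lipschitz and margin assumptions. Allison et al. (2026) study Gaussian process regression on a vanishing fraction of neighbors.

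Section 2 fixes the notation, and Section 3 states the results. Section 4 explains the counterexample, and Section 5 concludes. The proofs are in the Appendix.

## 2. Setup: SVM-KNN, Noise-Free Problems and Coverings

Let $\mathcal X\subset\mathbb R^d$ be open and bounded. Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be independent with distribution $P$ on $\mathcal X\times\mathcal Y$, where index $0$ belongs to the testing point. For a loss $L$, write $\mathcal R_P(f)=\int L(y,f(x))\,dP$, and let $\mathcal R_P^*$ be the infimum over measurable $f$.

Let $K$ be a kernel with reproducing kernel Hilbert space $H$ and norm $\|\cdot\|$, and put $K_x=K(x,\cdot)$. For a finite measure $\mu$ and a convex loss, define
$$
f_{\mu,\lambda}=\arg\min_{f\in H}\int L(y,f(x))\,d\mu+\lambda\|f\|^2 .
$$
Let $f_{n,\xi}$ be this function when $\lambda=\lambda_n$ and $\mu$ is the empirical distribution of the $k_n$ training points nearest to $\xi$. Distance ties are broken by independent uniform variables $U_i$ as in Hable (2013), whose Appendix B deals with measurability. For $\mathcal Y=\{-1,1\}$, the error of SVM-KNN is
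$$
\mathrm{Err}_n(P)=\Pr\big(Y_0\,f_{n,X_0}(X_0)\le0\big).
$$

Let $q\ge0$ be an integer and $\beta\ge0$. We call $P$ a *noise-free problem of type $(q,\beta)$* if the following two conditions hold.

* The marginal $P_{\mathcal X}$ is a finite sum of measures, each having a density on an embedded $C^2$ submanifold of dimension at most $q$. Atoms count as dimension $0$.
* There are $g\in C^\infty(\mathbb R^d)$ and $C<\infty$ such that
$$
Y_0\,g(X_0)>0\ \text{ a.s.},\qquad \Pr\big(|g(X_0)|\le t\big)\le Ct^\beta\quad\forall t>0. \tag{1}
$$

Thus $\beta$ is a margin exponent, which limits the mass near the decision boundary. For $\beta=0$, condition (1) only says that the classes lie in disjoint open sets.

The *covering scheme* localizes an arbitrary learning algorithm $\mathcal A_n$ which takes $k_n$ training points and ignores their order. Put $Z_i=(X_i,\eta U_i)$ for $0\le i\le n$, with $\eta\in(0,1]$ so small that the $U_i$ only decide distance ties.

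1. For each $i$, let $T_i$ contain the indexes of the $k_n+1$ points nearest to $Z_i$, including $i$. Let $r_i=\max_{j\in T_i}|Z_j-Z_i|$.
2. Visit the indexes in order of decreasing $r_i$, breaking ties by $U_i$. An index becomes a *center* unless it lies in $T_c$ for an earlier center $c$.
3. Let $c(i)$ be the first center with $i\in T_{c(i)}$. Train $\mathcal A_n$ on the data with indexes in $T_{c(0)}\setminus\{0\}$, and evaluate it at $X_0$. Call the result $\widehat Y_n$.

The training set again consists of the $k_n$ training points nearest to some point, now $Z_{c(0)}$. No labels are used to select it.

## 3. Main Results

**Settings:** Let $\mathcal Y=\{-1,1\}$ and $L(y,t)=\varphi(yt)$. Here $\varphi\ge0$ is convex, non-increasing and 1-Lipschitz, with $\varphi(0)>0$ and $\varphi(t)=O(e^{-t})$ as $t\to\infty$. The hinge loss and the logistic loss are examples. Let the kernel be radial with a spectral density $\sigma\ge0$:
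$$
K(x,x')=\kappa(|x-x'|)=\int e^{i\omega\cdot(x-x')}\sigma(\omega)\,d\omega,\qquad 0<\int(1+|\omega|^2)\,\sigma(\omega)\,d\omega<\infty. \tag{2}
$$
This covers Gaussian kernels, inverse multiquadrics, Wendland kernels of class $C^2$, and Matérn kernels of smoothness $\nu>1$. Fix $0<\alpha_0\le\alpha_1<1$, and let
$$
\alpha_0\le k_n/n\le\alpha_1\ \text{ for large }n,\qquad \lambda_n\to0,\qquad n\lambda_n^2\to\infty. \tag{3}
$$

**Theorem 1** *Assume the above settings. Let $q\ge3$, $d\ge q+2$ and $0<\varepsilon<\alpha_0$. Then there is a noise-free problem $P$ of type $(q,q/2-1)$ such that, for all sequences satisfying (3),*
$$
\liminf_{n\to\infty}\mathrm{Err}_n(P)\ge\alpha_0-\varepsilon .
$$

For this $P$ we have $\mathcal R_P^*=0$, while the expected risk is at least $\varphi(0)\mathrm{Err}_n(P)$. Hence risk-consistency fails as well. The ordinary SVM with the same loss, kernel and $\lambda_n$ is universally consistent. Taking $k_n=\lceil0.99n\rceil$ and $q=3$ gives the numbers in the abstract.

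The proof also covers data-driven regularization. There is a $\lambda^*>0$ such that the conclusion holds for any rule, local cross-validation included, which picks the parameter from $\{2^j\lambda_n:j\ge0\}\cap(0,\lambda^*]$.

**Theorem 2** *Assume the above settings, and let $K$ be a Matérn kernel of smoothness $\nu>1$. If $q\le2$ or $q<2+2\beta$, then $\mathrm{Err}_n(P)\to0$ for every noise-free problem $P$ of type $(q,\beta)$.*

A problem of type $(q,q/2-1)$ is also of type $(q,\beta)$ for every $\beta\le q/2-1$. The two theorems therefore leave no gap.

**Corollary 3** *Assume the above settings with a Matérn kernel of smoothness $\nu>1$, and let $d\ge q+2$. Then $\mathrm{Err}_n(P)\to0$ for all noise-free problems of type $(q,\beta)$ if and only if $q\le2$ or $q<2+2\beta$.*

The last result does not use the settings. Let $\mathcal Y\subset\mathbb R$ be closed, and let predictions take values in a closed interval $I$, possibly $I=\mathbb R$. Let $L:\mathcal Y\times I\to[0,\infty)$ be measurable and 1-Lipschitz in its second argument, with $L(\cdot,t)$ bounded for each $t$. We say that $(\mathcal A_n)$ *competes with* a function $g$ if
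$$
\limsup_{n\to\infty}\ \sup_D\ \frac1{k_n+1}\sum_{i=0}^{k_n}\Big[L\big(y_i,\mathcal A_n(D^{-i})(x_i)\big)-L\big(y_i,g(x_i)\big)\Big]\le0. \tag{4}
$$
Here $D$ ranges over all data sets of size $k_n+1$, and $D^{-i}$ omits the $i$-th point. For a randomized algorithm, the loss is averaged over its internal randomness.

**Theorem 4** *Let $\mathcal G$ be a set of continuous functions $\overline{\mathcal X}\to I$, and let $(\mathcal A_n)$ compete with every $g\in\mathcal G$. Assume one of the following:*

*(i) $k_n/n\to0$, and $\{g(x):g\in\mathcal G\}$ is dense in $I$ for every $x\in\overline{\mathcal X}$;*

*(ii) $\mathcal G$ is uniformly dense in the continuous functions $\overline{\mathcal X}\to I$.*

*Then the covering scheme is universally consistent: $\mathbb E\,L(Y_0,\widehat Y_n)\to\mathcal R_P^*$ for every $P$.*

In case (i), it suffices to compete with the constants. Appendix D verifies (4) for two families of algorithms.

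* An SVM with a convex Lipschitz loss and a continuous kernel on $\overline{\mathcal X}$ competes with every $g\in H$ if $\lambda_n\to0$ and $k_n\lambda_n\to\infty$. The kernels (2) satisfy (ii). The covering scheme is thus universally consistent under exactly the settings of Theorem 1.
* Suppose that an algorithm has bounded loss and that, on $m$ independent observations, its expected risk is at most that of $g$ plus $o(1)$, uniformly over all distributions. Then it competes with $g$ when run on $m_n$ draws with replacement from its training set, where $m_n\to\infty$ and $m_n/k_n\to0$. This applies, for instance, to empirical risk minimization over a bounded VC-subgraph class containing $g$.

## 4. An Illustrative Example

This section describes the distribution in Theorem 1 and explains the threshold informally. Write points of $\mathbb R^{q+1}\times\mathbb R$ as $(v,u)$. The distribution is invariant under rotations of $v$ and has four parts.

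| Part | Shape | Label | Role |
|---|---|---|---|
| $G$ | small $q$-sphere around the $u$-axis | $+1$ | carries mass $\alpha_0-\varepsilon$ and is misclassified |
| $S$ | short segment of the axis around $0$ | $\operatorname{sign}u$ | makes the SVM steep |
| $N$ | larger $q$-sphere around the axis | $-1$ | tilts the decision boundary |
| $a$ | atom on the axis | chosen in Appendix B | fixes the radius of the neighborhood |

The neighborhood of a testing point $\xi\in G$ contains $G$ and $S$, but only a small cap of $N$, the one facing $\xi$. This cap tilts the decision boundary until it presses against $G$. By symmetry, it presses exactly at $\xi$.

Let $B$ be the norm of the fitted function. The segment causes a loss of order $B^{-\beta}$ and the penalty is $\lambda B^2$, so $B$ is of order $\lambda^{-1/(2+\beta)}$. To hold the decision boundary back, the support vectors in $G$ need a total mass of order $\lambda B=B^{-1-\beta}$. If $\xi$ were classified correctly, they would all lie within distance of order $B^{-1/2}$ from $\xi$. That part of $G$ has mass of order $B^{-q/2}$, which is too little if $q>2+2\beta$. In the critical case, a sufficiently short segment has the same effect.

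Each local SVM thus gives up a vanishing part of $G$, and this part contains the only point at which it is used. Smoothing around $\xi$ at a larger scale would hide the error, so there is no conflict with Zakai and Ritov (2009).

## 5. Conclusions

For the losses and kernels considered here, consistency at both ends of the range of $k_n$ does not extend to the values in between. For Matérn kernels with $\nu>1$ and noise-free problems with $d\ge q+2$, the boundary between success and failure is given exactly by the intrinsic dimension and the margin exponent. Choosing the center of the neighborhood by a covering removes the difficulty, and it does so for general learning algorithms.

Several questions remain open. The counterexample uses a radial kernel and a distribution without a Lebesgue density, and it does not treat $d\le4$ or rough kernels such as the Laplace kernel. The proof of Theorem 2 needs compactly supported functions in $H$, so it does not identify the threshold for the Gaussian kernel. Finally, the covering depends on the testing point, and no claim is made about its computational cost.

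## Appendix A. Preparations

Subgradients of $\varphi$ are denoted by $\varphi'$. Convexity gives $|\varphi'(t)|\le\min\{1,\varphi(t-1)\}$. Moreover, $\varphi$ is positive at some $t_0>0$ and tends to $0$. Hence there are $c,C>0$ with
$$
|\varphi'(t)|\le Ce^{-t}\quad\forall t\in\mathbb R,\qquad\qquad \varphi'(t)\le-c\quad\forall t\le t_0. \tag{5}
$$

**Lemma 5** *Let $K$ satisfy (2).**(a) $K_0$ has bounded, uniformly continuous derivatives up to order two. There are $c_1,t_1>0$ with $\kappa'(t)\le-2c_1t$ on $[0,t_1]$.*

*(b) $H\subset C^1(\mathbb R^d)$, and weak convergence in $H$ implies convergence in $C^1$ on compact sets.*

*(c) $H$ is dense in $C^1$ on every closed ball. In particular, finitely many function values and one first derivative can be prescribed arbitrarily within $H$.*

**Proof** Part (a) follows by differentiating (2), since $\kappa'(0)=0$ and $\kappa''(0)=-\int\omega_1^2\sigma<0$.

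The space $H$ consists of the real functions $\int e^{i\omega\cdot x}\psi(\omega)\sigma(\omega)\,d\omega$ with $\psi\in L_2(\sigma)$. By Cauchy–Schwarz, bounded subsets of $H$ have bounded, equicontinuous values and gradients. This gives (b).

For (c), a functional on $C^1$ of a ball that annihilates $H$ is a compactly supported distribution whose Fourier transform vanishes almost everywhere on $\{\sigma>0\}$. This transform is real analytic, so it vanishes identically. ∎

We use the following result of Steinwart and Christmann (2008, Corollary 5.10), rescaled to finite measures. There is a measurable $h$ with $h(x,y)=y\varphi'(yf_{\mu,\lambda}(x))$ such that, for every $\tilde\mu$ of the same total mass as $\mu$,
$$
f_{\mu,\lambda}=-\frac1{2\lambda}\int hK_x\,d\mu,\qquad
\|f_{\mu,\lambda}-f_{\tilde\mu,\lambda}\|\le\frac1\lambda\Big\|\int hK_x\,d(\mu-\tilde\mu)\Big\|. \tag{6}
$$

## Appendix B. Proof of Theorem 1

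Put $\beta=q/2-1>0$. After a translation, assume $0\in\mathcal X$. We work in a subspace $\mathbb R^{q+1}\times\mathbb R$ with coordinates $(v,u)$, and we fix a unit vector $e\in\mathbb R^{q+1}$. Let $\mathcal O$ be the group of orthogonal maps of $v$ that fix $e$. Choose $s\le t_1/4$ such that $\mathcal X$ contains the closed ball of radius $2s$ around $0$. All points used below lie in this ball. Put $z=(se,s)$.

### B.1 The Limiting Decision Function

Let $V\in H$ represent the functional $F\mapsto\partial_uF(0)$. For $x=(v,u)\ne0$ we have $V(x)=-\kappa'(|x|)u/|x|$, and $V(0)=0$. Hence $F^{(0)}=V/\|V\|^2$ satisfies
$$
F(0)=0,\qquad \partial_uF(0)=1, \tag{7}
$$
and $F^{(0)}(z)>0$.

Let $F^{(1)}$ be the element of minimal norm that satisfies (7) and $F(z)=0$. It is a linear combination of $K_0$, $V$ and $K_z$. Denote the coefficient of $K_z$ by $-\gamma_0$. Since $F^{(1)}-F^{(0)}$ is orthogonal to $K_0$ and $V$,
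$$
0<\|F^{(1)}-F^{(0)}\|^2=\langle F^{(1)},F^{(1)}-F^{(0)}\rangle=\gamma_0F^{(0)}(z).
$$
Thus $\gamma_0>0$.

By (7) and the implicit function theorem, there are $r>0$ and $b_0$ with $r+|b_0|<s/10$ such that $F^{(1)}(re,b_0)=0$ and $\partial_uF^{(1)}(re,b_0)>0$. For $b$ slightly below $b_0$, put
$$
\xi=(re,b),\qquad G=\{(v,b):|v|=r\}.
$$
Then $F^{(1)}(\xi)<0$.

We need two estimates on $G$. For $x\in G$ we have $\langle(e,0),x-\xi\rangle=-|x-\xi|^2/(2r)$. It follows that $|x-z|^2-|\xi-z|^2=(s/r)|x-\xi|^2$, so Lemma 5(a) gives
$$
K_z(\xi)-K_z(x)\ge c_1|x-\xi|^2\qquad\forall x\in G. \tag{8}
$$
If $W\in C^2$ is $\mathcal O$-invariant, then $\nabla_vW(\xi)$ is parallel to $e$. Taylor's formula therefore gives
$$
|W(x)-W(\xi)|\le C_r\|W\|_{C^2}|x-\xi|^2\qquad\forall x\in G, \tag{9}
$$
with $C_r$ independent of $b$. Put $C_1=C_r\|K_0\|_{C^2}$.

Now let $F_*$ be the element of minimal norm that satisfies (7) and $F(z)=F(\xi)=0$. It has the form
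$$
F_*=a_0K_0+a_1V-\gamma K_z+\gamma'K_\xi. \tag{10}
$$
As above, $0<\|F_*-F^{(1)}\|^2=-\gamma'F^{(1)}(\xi)$, so $\gamma'>0$. By Lemma 5(c), the Gram matrix of the four elements in (10) is invertible at $b=b_0$. Hence $\gamma\to\gamma_0$ and $\gamma'\to0$ as $b\uparrow b_0$. Fix $b$ so close to $b_0$ that $r+|b|<s/10$ and
$$
c_2:=\tfrac12(c_1\gamma-C_1\gamma')>0.
$$
The functions $K_0$ and $V$ are constant on $G$. So (8) and (9) yield
$$
F_*(x)\ge2c_2|x-\xi|^2\qquad\forall x\in G. \tag{11}
$$

### B.2 The Distribution

Let $R=|z-\xi|$, and let $U$ be the open ball of radius $R$ around $\xi$. The point $a=(0,b+\sqrt{R^2-r^2})$ has distance $R$ from every point of $G$. Choose $y_a\in\{-1,1\}$ with $y_aF_*(a)\ge0$. For small $\ell,\tau>0$, put
$$
S=\{(0,u):|u|\le\ell\},\qquad N_\tau=\{(v,s):|v|=s-\tau\}.
$$
We take $\ell<r$ so small that $uF_*(0,u)>0$ for $0<|u|\le\ell$. Then $G\cup S\subset U$. The set $N_\tau\cap U$ is a nonempty cap which shrinks to $z$ as $\tau\to0$.

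Let $\varepsilon'=\min\{\varepsilon,1-\alpha_1\}/4$, and define $P$ as follows:

* mass $\alpha_0-\varepsilon$, uniform on $G$, with label $+1$;
* mass $\varepsilon'$, uniform on $N_\tau$, with label $-1$;
* mass $\varepsilon'$ on $S$, with label $\operatorname{sign}u$ and density $p|u|^{\beta-1}$, where $p=\varepsilon'\beta/(2\ell^\beta)$;
* the remaining mass at $a$, with label $y_a$.

Take a smooth $g$ which equals $u$ near $S$ and equals the label near $G$, $N_0$ and $a$. For small $\tau$ it satisfies (1), so $P$ is of type $(q,\beta)$. Below, $y$ denotes the label of the point under consideration, and $z$ has label $-1$.

Approximate $g$ in $C^1$ by an element of $H$, and correct the value at $0$ by a small multiple of $K_0$. This gives $F_+\in H$ with
$$
F_+(0)=0,\qquad yF_+\ge|u|/2\ \text{ on }S,\qquad yF_+\ge1/2\ \text{ on }G\cup\{a\}\text{ and near }z. \tag{12}
$$

It remains to fix $\ell$ and $\tau$. Put $c_0=2p\int_0^\infty\varphi(w)w^{\beta-1}dw$, and let $t_*$ be the unique minimizer over $t>0$ of
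$$
c_0t^{-\beta}+t^2\|F_*\|^2 .
$$
By (5), and since $G$ is a $q$-sphere, there is a $C_2$ independent of $\ell$ and $\tau$ such that
$$
\int_G\ \sup\big\{|\varphi'(t)|:t\ge w|x-\xi|^2-1\big\}\,P_{\mathcal X}(dx)\le C_2w^{-q/2}\qquad\forall w>0. \tag{13}
$$
As $\ell\to0$, we have $p\to\infty$ and hence $t_*\to\infty$, while $\gamma'$ and $c_2$ do not change. Fix $\ell$ so small that
$$
t_*\gamma'>C_2(t_*c_2)^{-q/2}. \tag{14}
$$
The next lemma provides $\tau$.

### B.3 The Population SVM Misclassifies the Center

Let $\mu_{\tau,\theta}$ be the restriction of $P$ to $U\times\mathcal Y$, plus mass $\theta$ at $(a,y_a)$.

**Lemma 6** *There are arbitrarily small $\tau>0$ for which some $\lambda^*>0$ satisfies*
$$
f_{\mu_{\tau,\theta},\lambda}(\xi)\le-1\qquad\forall\lambda\le\lambda^*,\quad\forall\theta\in[\varepsilon/2,1].
$$

**Proof** Suppose not. Then there are $\tau_j\to0$, $\theta_j\in[\varepsilon/2,1]$ and $\lambda^{(j)}\to0$ such that the corresponding measures $\mu_j$ and solutions $f_j$ satisfy $f_j(\xi)>-1$. Put
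$$
B_j=(\lambda^{(j)})^{-1/(2+\beta)},\qquad F_j=f_j/B_j,\qquad E_j=N_{\tau_j}\cap U.
$$
For each $\tau_j$, the number $\lambda^{(j)}$ can be taken as small as we like. We may therefore assume $B_j^\beta\mu_j(E_j)\to\infty$. The function $F_j$ minimizes
$$
J_j(F)=B_j^\beta\int\varphi(B_jyF)\,d\mu_j+\|F\|^2.
$$

*Step 1: $F_j\to t_*F_*$ weakly.* After the substitution $u=w/B_j$, the contribution of $S$ to $J_j(F)$ is
$$
p\int_0^{\ell B_j}\Big[\varphi\big(B_jF(0,w/B_j)\big)+\varphi\big(-B_jF(0,-w/B_j)\big)\Big]w^{\beta-1}dw. \tag{15}
$$
Define $J(F)=c_0(\partial_uF(0))^{-\beta}+\|F\|^2$ if $\partial_uF(0)>0$, and $J(F)=\infty$ otherwise.

First take $F=t_*F_*+\delta F_+$ with $\delta>0$. By (11) and (12), the contributions of $G$, $a$ and $E_j$ to $J_j(F)$ vanish exponentially fast in $B_j$. Dominated convergence applies to (15), because $yF\ge\delta|u|/2$ on $S$. Thus $J_j(F)\to J(F)$. Letting $\delta\to0$ gives
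$$
\limsup_jJ_j(F_j)\le J(t_*F_*). \tag{16}
$$

In particular, $(F_j)$ is bounded in $H$. Let $F$ be a weak limit along a subsequence, and put $t=\partial_uF(0)$. Then
$$
yF\ge0\quad\text{on }G\cup(S\setminus\{0\})\cup\{z\}.
$$
Otherwise, by Lemma 5(b), $F_j$ would misclassify a set of fixed positive mass or the whole cap $E_j$, and $J_j(F_j)$ would diverge. Continuity now forces $F(0)=0$.

By convexity, the bracket in (15), evaluated at $F_j$, is at least
$$
2\varphi\Big(\tfrac12B_j\big[F_j(0,w/B_j)-F_j(0,-w/B_j)\big]\Big).
$$
This tends to $2\varphi(tw)$ by Lemma 5(b). Fatou's lemma, weak lower semicontinuity of the norm, and (16) give $t>0$ and $J(F)\le J(t_*F_*)$.

On the other hand, (10) gives $\langle F_*,F-tF_*\rangle=-\gamma F(z)+\gamma'F(\xi)\ge0$. Therefore
$$
J(F)\ge c_0t^{-\beta}+t^2\|F_*\|^2+\|F-tF_*\|^2 .
$$
The definition of $t_*$ now implies $F=t_*F_*$.

*Step 2: the weights of the support vectors.* By (6) and $1+\beta=q/2$,
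$$
F_j=\int yK_x\,dM_j,\qquad dM_j=\tfrac12B_j^{q/2}\,|\varphi'(yf_j)|\,d\mu_j. \tag{17}
$$
The measure $\mu_j$ is $\mathcal O$-invariant, and so is its unique minimizer $f_j$. By averaging the subgradients over $\mathcal O$, we may assume that $M_j$ is $\mathcal O$-invariant too.

The numbers $\int yF_+\,dM_j=\langle F_j,F_+\rangle$ are bounded. By (12), so are $M_j(G)$, $M_j(E_j)$ and $\int_S|u|\,dM_j$. On each compact subset of $(G\cup S)\setminus\{\xi,0\}$, the function $yF_*$ is bounded below by a positive constant. By Step 1 and (5), the $M_j$-mass of such a set tends to $0$.

Take $W\in H$ with $W(0)=\partial_uW(0)=W(a)=0$. Since $W(0,u)=o(|u|)$, the preceding bounds imply $\int_S|W|\,dM_j\to0$. They also imply
$$
\langle F_j,W\rangle=W(\xi)M_j(G)-W(z)M_j(E_j)+o(1).
$$
By Step 1 and (10), the left side tends to $t_*(\gamma'W(\xi)-\gamma W(z))$. The values $W(\xi)$ and $W(z)$ are arbitrary by Lemma 5(c). Hence
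$$
M_j(G)\to t_*\gamma',\qquad M_j(E_j)\to t_*\gamma. \tag{18}
$$

*Step 3: the contradiction.* Consider the parts of (17) as functions on $G$.

* The parts coming from $S$ and $a$ are constant on $G$, because these points lie on the axis.
* The part coming from $G$ is $\mathcal O$-invariant and has $C^2$ norm at most $M_j(G)\|K_0\|_{C^2}$.
* The part coming from $E_j$ equals $-M_j(E_j)(K_z+W_j)$. Here $W_j$ is $\mathcal O$-invariant, and $\|W_j\|_{C^2}\to0$ by Lemma 5(a), since $E_j$ shrinks to $z$.

By (8), (9) and (18), for all large $j$ and all $x\in G$,
$$
F_j(x)-F_j(\xi)\ge\big[(c_1-o(1))M_j(E_j)-C_1M_j(G)\big]|x-\xi|^2\ge t_*c_2|x-\xi|^2 .
$$
Since $f_j(\xi)>-1$, we obtain $f_j(x)\ge B_jt_*c_2|x-\xi|^2-1$ on $G$. Now (13) and (17) give
$$
M_j(G)\le B_j^{q/2}\,C_2(B_jt_*c_2)^{-q/2}=C_2(t_*c_2)^{-q/2}.
$$
This contradicts (14) and (18). ∎

### B.4 From the Population to the Sample

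Fix $\tau$ and $\lambda^*$ as in Lemma 6. This completes the definition of $P$. We have
$$
P_{\mathcal X}(U)\le\alpha_0-\varepsilon/2,\qquad P_{\mathcal X}(U\cup\{a\})\ge1-\varepsilon'>\alpha_1,\qquad P_{\mathcal X}(\partial U\setminus\{a\})=0.
$$
So, with probability tending to one, the $k_n$ nearest neighbors of $\xi$ consist of all training points in $U$ and some copies of $a$.

Let $P_n$ be the empirical distribution of the training data. Let $\tilde\mu_n$ be its restriction to $U\times\mathcal Y$, completed at $(a,y_a)$ to total mass $k_n/n$. On the above event, $f_{n,\xi}=f_{\tilde\mu_n,\lambda}$ with $\lambda=\lambda_nk_n/n$.

Put $\mu_n=\mu_{\tau,\theta}$ with $\theta=k_n/n-P_{\mathcal X}(U)\in[\varepsilon/2,1]$. With the deterministic function $h$ that (6) provides for $\mu_n$,
$$
\int hK_x\,d(\tilde\mu_n-\mu_n)=\int 1_U(x)\big(h(x,y)K_x-h(a,y_a)K_a\big)\,d(P_n-P).
$$
The right side is a centered mean of $n$ independent bounded elements of $H$. Its expected norm is at most $2\sqrt{\kappa(0)/n}$. By (6) and Markov's inequality, the probability that the above event occurs and $|f_{n,\xi}(\xi)-f_{\mu_n,\lambda}(\xi)|\ge1$ is at most
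$$
\frac{2\kappa(0)}{\alpha_0\lambda_n\sqrt n}\longrightarrow0. \tag{19}
$$
Lemma 6 now gives $\Pr(f_{n,\xi}(\xi)<0)\to1$. By rotation invariance, this probability is the same for every testing point in $G$. Since $P_{\mathcal X}(G)=\alpha_0-\varepsilon$, Theorem 1 follows.

For the data-driven version, apply (19) to each candidate $2^j\lambda_n\le\lambda^*$ and sum the geometric series. ∎

## Appendix C. Proof of Theorem 2

For a Matérn kernel, $H$ is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$, up to equivalence of norms. The function $K_0$ is smooth away from $0$, and all its derivatives decay exponentially at infinity.

After multiplying by a cutoff, we may assume that $g$ in (1) belongs to $H$. Fix $\xi$ with $g(\xi)\ne0$, say $g(\xi)>0$, and write $f=f_{n,\xi}$. By dominated convergence, it suffices to show $\Pr(f(\xi)\le0)\to0$ for $P_{\mathcal X}$-almost every such $\xi$. Constants below may depend on $\xi$, but not on $n$.

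### C.1 The Norm

Comparing $f$ with $tg$ gives, for $t>0$ and large $n$,
$$
\lambda_n\,\mathbb E\|f\|^2\le\alpha_0^{-1}\,\mathbb E\,\varphi\big(t|g(X_0)|\big)+\lambda_nt^2\|g\|^2. \tag{20}
$$
We claim that there is a deterministic sequence $B_n\to\infty$ with
$$
\Pr(\|f\|>B_n)\to0,\qquad \lambda_nB_n^{1+q/2}\to0. \tag{21}
$$

Suppose first that $q<2+2\beta$. By (1), the first term on the right of (20) is $O(t^{-\beta})$. The choice $t=\lambda_n^{-1/(2+\beta)}$ gives $\mathbb E\|f\|^2=O(t^2)$. Then $B_n=t\log(1/\lambda_n)$ satisfies (21).

If $q\le2$, let $n\to\infty$ and then $t\to\infty$ in (20). This shows $\lambda_n\mathbb E\|f\|^2\to0$. So $B_n=\delta_n\lambda_n^{-1/2}$ satisfies (21) if $\delta_n\to0$ slowly enough.

### C.2 Local Bounds

By (6), $f=\sum_ia_iK_{X_i}$. The sum runs over the nearest neighbors, and
$$
a_i=\frac{Y_i\,|\varphi'(Y_if(X_i))|}{2k_n\lambda_n}.
$$
Choose $r>0$ such that $g>0$ on the ball of radius $3r$ around $\xi$. Let $\chi$ be a smooth function supported in this ball, with $0\le\chi\le1$ and $\chi=1$ on the concentric ball of radius $2r$. Almost surely, $a_i\chi(X_i)\ge0$ for all $i$, and
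$$
\sum_ia_i\chi(X_i)=\langle f,\chi\rangle\le C\|f\|. \tag{22}
$$
Hence $f_1=\sum_ia_i\chi(X_i)K_{X_i}$ satisfies $\|f_1\|_{C^2}\le C\|f\|$.

For $|x-\xi|\le r$ and a multi-index $m$ of order at most two,
$$
\partial^m(f-f_1)(x)=\big\langle f,\ (1-\chi)\,\partial_x^mK(x,\cdot)\big\rangle .
$$
The second factor is bounded in $H$, uniformly in these $x$, because $1-\chi$ removes the singularity. Therefore the $C^2$ norm of $f$ on the ball of radius $r$ around $\xi$ is at most $C\|f\|$.

### C.3 Counting Support Vectors

For $P_{\mathcal X}$-almost every $\xi$, there are $q'\le q$ and a $C^2$ map $\Gamma$ from a neighborhood of $0\in\mathbb R^{q'}$ into $\mathcal X$ with $\Gamma(0)=\xi$ and
$$
P_{\mathcal X}\big(\Gamma(\rho Q)\big)\ge c\rho^q \tag{23}
$$
for all small $\rho$ and each of the $2^{q'}$ unit cubes $Q=\prod_l(\pm[0,1])$. If $\xi$ is an atom, take $\Gamma$ constant. Otherwise, take a chart of one of the manifolds at a Lebesgue point where its density is positive.

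Suppose that $\|f\|\le B_n$ and $f(\xi)\le0$. On one of the cubes $Q$, the linear Taylor term of $f\circ\Gamma$ is non-positive. By C.2, the remainder on $\rho Q$ is at most $CB_n\rho^2$. Hence $f\le t_0$ on $\Gamma(\rho_nQ)$, where $\rho_n=c'B_n^{-1/2}$ for a small constant $c'$.

By (3) and (21), $n\rho_n^q\to\infty$. With probability tending to one, each of the finitely many sets $\Gamma(\rho_nQ)$ therefore contains at least $cn\rho_n^q$ of the nearest neighbors. If $\xi$ is not an atom, this follows from (23), since the neighborhood contains a fixed ball around $\xi$ with probability tending to one. If $\xi$ is an atom, the number of its copies among the neighbors is of order $n$.

By (5), each neighbor in the set on which $f\le t_0$ has $a_i\ge c/(n\lambda_n)$. Thus (22) gives
$$
c\,B_n^{-q/2}/\lambda_n\le CB_n .
$$
For large $n$, this contradicts (21). Hence $\Pr(f(\xi)\le0)\to0$. ∎

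## Appendix D. Proof of Theorem 4

### D.1 Bounded Overlap

We use the greedy covering argument of Besicovitch (1945). Almost surely, the distances between distinct pairs of the $Z_i$ are distinct. If the center $c$ precedes the center $c'$, then
$$
|Z_c-Z_{c'}|>r_c\ge r_{c'}. \tag{24}
$$
Suppose that $i\in T_c\cap T_{c'}$. By (24), the three points are distinct, and the side opposite $Z_i$ is the strictly longest side of their triangle. The angle at $Z_i$ therefore exceeds $60^\circ$. By a volume comparison, each index lies in $T_c$ for at most $m_d=3^{d+1}$ centers.

Inequality (24) also shows that the centers with $r_c>\delta$ are $\delta$-separated. Since $\mathcal X$ is bounded, their number is at most some $N_\delta$ independent of $n$.

### D.2 Consistency

Define the conditional excess risk
$$
\Delta(x,t)=\int L(y,t)\,P(dy|x)-\inf_{t'\in I}\int L(y,t')\,P(dy|x)\ \ge0 .
$$
It is 1-Lipschitz in $t$, and bounded for bounded $t$. Fix $\varepsilon>0$. There is a continuous $g_0:\overline{\mathcal X}\to I$ with $\mathbb E\,\Delta(X_0,g_0(X_0))\le\varepsilon$. To obtain it, minimize $\Delta(x,\cdot)$ over a sufficiently large finite part of a countable dense subset of $I$, and approximate the resulting function in $L_1(P_{\mathcal X})$.

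In case (i), compactness gives $\delta>0$ and a finite $\mathcal G_0\subset\mathcal G$ with the following property. On every ball of radius $\delta$ in $\overline{\mathcal X}$, some member of $\mathcal G_0$ is within $\varepsilon$ of $g_0$. For each center $c$, let $g_c$ be such a member for the ball around $X_c$. In case (ii), a single $g_c$ serves on all of $\overline{\mathcal X}$, and we put $\delta=\infty$ and $N_\delta=0$. In both cases,
$$
\Delta(X_i,g_c(X_i))\le\Delta(X_i,g_0(X_i))+\varepsilon+C\,1\{r_c>\delta\}\qquad\forall i\in T_c, \tag{25}
$$
with $C$ independent of $n$.

For $i\in T_c$, let $p_{c,i}$ be the prediction at $X_i$ after training on $T_c\setminus\{i\}$. The scheme treats the indexes $0,\dots,n$ symmetrically, and $\Delta\ge0$. Therefore
$$
\mathbb E\,\Delta(X_0,\widehat Y_n)=\frac1{n+1}\mathbb E\sum_{i=0}^n\Delta(X_i,p_{c(i),i})\le\frac1{n+1}\mathbb E\sum_c\sum_{i\in T_c}\Delta(X_i,p_{c,i}).
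$$

Condition on all $X_i$ and $U_i$. The covering and the $g_c$ are then fixed, and $Y_i$ is independent of $p_{c,i}$. Taking conditional expectations in (4) shows that, for large $n$ and every center $c$,
$$
\mathbb E\Big[\sum_{i\in T_c}\Delta(X_i,p_{c,i})\,\Big|\,X,U\Big]\le\sum_{i\in T_c}\Delta(X_i,g_c(X_i))+(k_n+1)\varepsilon .
$$
Summing over the centers, and using (25) and D.1, gives
$$
0\le\mathbb E\,L(Y_0,\widehat Y_n)-\mathcal R_P^*\le\mathbb E\,\Delta(X_0,\widehat Y_n)\le3m_d\,\varepsilon+CN_\delta\frac{k_n+1}{n+1}.
$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### D.3 The Two Families of Algorithms

For SVMs, we use the stability argument of Bousquet and Elisseeff (2002). Let $f$ minimize $\sum_{i=0}^{k_n}L(y_i,f(x_i))+k_n\lambda_n\|f\|^2$, and let $f^{-i}$ minimize the same expression without the $i$-th summand. Put $\bar K=\sup_xK(x,x)$. Adding the two inequalities given by strong convexity yields
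$$
2k_n\lambda_n\|f-f^{-i}\|^2\le L(y_i,f^{-i}(x_i))-L(y_i,f(x_i))\le\sqrt{\bar K}\,\|f-f^{-i}\|.
$$
So the middle term is at most $\bar K/(2k_n\lambda_n)$. Comparing $f$ with $g\in H$ bounds the average in (4) by $\lambda_n\|g\|^2+\bar K/(2k_n\lambda_n)$, which tends to $0$.

For the resampled algorithm, let $Q$ be the empirical distribution of $D$. The law of $m_n$ draws from $D^{-i}$ is within total variation distance $m_n/(k_n+1)$ of $Q^{m_n}$. Since the loss is bounded, the average leave-one-out loss differs by $o(1)$ from the expected $Q$-risk after training on $m_n$ independent observations from $Q$. By assumption, this is at most $\mathcal R_Q(g)+o(1)$, uniformly in $Q$. This proves (4).
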